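# Learning Semi-Markovian Causal Models without Assuming Faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery algorithms are designed to succeed when the true model is faithful. Lin and Zhang justified this design without assuming Faithfulness: a learner that meets natural criteria of convergence must succeed in every faithful model. Their theorem excludes latent variables, and the fact on which its proof rests is false when confounders are present. In this paper, we show that the justification nevertheless holds for positive discrete models with arbitrary latent confounding, and we determine exactly which models an optimal learner must, may and cannot learn. The proof rests on two structural results. Every causal structure that entails the independencies of a maximal ancestral graph also entails its Verma constraints, and every positive causal model lies in the relative interior of its nested Markov model.

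## 1 Introduction

A central task in causal discovery is to learn the Markov equivalence class of a causal structure from observational data (Spirtes et al., 2000). No learner can do so in all cases, because inequivalent structures can generate the same distribution. A designer must therefore choose which models to give up.

The usual choice is to secure the *faithful* models, whose conditional independencies are all entailed by their structure. One can defend this by assuming Faithfulness or a weakening of it (Ramsey et al., 2006; Raskutti and Uhler, 2018). One can also observe that unfaithful models are atypical (Meek, 1995; Boeken et al., 2024). But typicality does not single out this choice, since a learner could give up some other negligible set.

Lin and Zhang (2020) found a defense that needs no such assumption. They asked a learner to converge almost everywhere, locally uniformly, and on a maximal domain. They proved that these demands can be met, and that meeting them forces success in every faithful model.

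However, their result requires all common causes to be observed, and to our knowledge it has not been extended to latent confounding. The obstacle is that latent variable models obey inequality constraints and Verma constraints (Verma and Pearl, 1990; Tian and Pearl, 2002). Evans (2018) identified the equality constraints of a single graph. What is needed here is a comparison between *different* Markov equivalence classes, at arbitrary rather than generic parameter values.

In this paper, we supply that comparison. We conclude that, among positive causal models, every optimal learner succeeds in all the faithful ones, and we classify the remaining models exactly. When zero probabilities are admitted we obtain a partial extension.

Section 2 fixes terminology, and Section 3 reviews the case without latent variables. Section 4 explains what goes wrong under confounding and states the main results. Section 5 treats zero probabilities, and Section 6 concludes. The theorems are proved in the appendices.

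## 2 Preliminaries

Let $V$ be a finite set of at least two variables, each with a finite range $\mathcal X_v$ of size at least two. A *semi-Markovian causal model* (SMCM) is a graph $G$ over $V$ with directed and bi-directed edges and no directed cycle. We write $\mathrm{pa}$ for parents in $V$ and $\mathrm{an}$ for ancestors. Every vertex is its own ancestor and descendant.

A set is *ancestral* if it contains its ancestors. A vertex is *barren* in an ancestral set if it has no child there. A *district* is a connected component of the bi-directed edges.

Let $I(G)$ be the set of m-separations of $G$ (Richardson, 2003), and let $I(P)$ be the set of conditional independencies of a distribution $P$. We call $P$ *Markov* to $G$ if $I(G)\subseteq I(P)$.

**Definition 1 (causal model).** A *causal model* $s$ consists of a directed acyclic graph (DAG) over $V$ and finitely many parentless latent variables, a finitely supported distribution for each latent variable, and a kernel $p_v$ for each $v\in V$. It generates
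$$P_s(x)=\mathbb E_\lambda\prod_{v\in V}p_v(x_v\mid x_{\mathrm{pa}(v)},\lambda),$$
where the latent variables $\lambda$ are independent and $p_v$ uses only the latent parents of $v$. Its SMCM $G_s$ keeps the directed edges within $V$, and has $u\leftrightarrow v$ whenever $u$ and $v$ share a latent parent. The model is

- *positive* if every $p_v$ is strictly positive;
- *faithful* if $I(P_s)=I(G_s)$;
- *minimal* if no model $s'$, positive or not, has $P_{s'}=P_s$ and $I(G_{s'})\supsetneq I(G_s)$.

The number and ranges of the latent variables are not bounded, and taking them to be parentless loses no generality (Evans, 2016).

A *hypothesis* is a set of the form $H=I(G)$, so it represents a Markov equivalence class. It is *true* in $s$ if $H=I(G_s)$. Let $\overline S_H$ be the set of distributions generated by models in which $H$ is true, and let $S_H$ be the subset generated by positive ones. The former is the closure of the latter (Proposition 4).

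A *learning problem* is a class of causal models. Let $T_H$ be the set of distributions generated by its members in which $H$ is true. A *learner* maps finite i.i.d. samples to hypotheses. It *succeeds* in $s$ if the probability that it outputs the true hypothesis tends to one. Its *domain* is the family of sets $D_H\subseteq T_H$ on which it converges to $H$.

**Definition 2 (Lin and Zhang, 2020).** A learner converges

- *almost everywhere* if each $T_H\setminus D_H$ is nowhere dense in $T_H$;
- *with adherent local uniformity* if each $P\in D_H$ has a neighborhood in $T_H$ on which convergence to $H$ is uniform;
- *on a maximal domain* if no learner has a strictly larger domain.

We call a learner *stable* if it has the first two properties. We call it *optimal* if it is stable and no stable learner has a strictly larger domain. Any learner with all three properties is optimal.

## 3 The case for Faithfulness without latent variables

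For models without latent variables, Lin and Zhang proved that some learner has all three properties. They also proved that every such learner succeeds in all faithful models and fails in all non-minimal ones. Their argument uses the following property of DAGs.

**Nesting.** If $H\subseteq H'$, then $T_{H'}\subseteq T_H$.

Suppose a stable learner converges to $H$ at some $P\in T_{H'}$, where $H\subsetneq H'$. By local uniformity it converges to $H$ on a neighborhood of $P$ in $T_H$. By Nesting it then fails on a nonempty open subset of $T_{H'}$, which is not allowed. So an unfaithful rival of a faithful model is never learned, and maximality requires the faithful model to be learned.

Nesting holds for DAGs because a DAG generates every distribution that is Markov to it.

## 4 The case for Faithfulness with semi-Markovian causal models

With latent variables, Nesting is false. Let $G_1$ have the edges
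$$x\to a,\quad y\to b,\quad x\leftrightarrow y,\quad x\leftrightarrow b,\quad y\leftrightarrow a,\quad a\leftrightarrow b,$$
and an edge $u'\to u$ from a new vertex $u'$ for each $u\in\{x,y,a,b\}$. Put $H=I(G_1)$. Let $H'$ be the hypothesis of a DAG that is complete on $\{x,y,a,b\}$ and leaves the primed vertices isolated. Then $H\subsetneq H'$.

Take any model in which $H$ is true. The only neighbor of $u'$ is $u$. The marginal separations of the primed vertices leave $x\to a$ and $y\to b$ as the only possible directed edges among the unprimed ones. They also exclude $x\to x'$, so the separation $x'\perp a\mid x$ excludes $x\leftrightarrow a$. Likewise $y\leftrightarrow b$ is excluded. Absorbing private noise, we can write
$$x=f(\nu,\beta),\quad y=g(\nu,\gamma),\quad a=f'(x,\gamma,\omega),\quad b=g'(y,\beta,\omega)$$
with $\nu,\beta,\gamma,\omega$ independent.

Such a model cannot have $a=y$ and $b=x$ while $(x,y)$ has support $\{00,10,01\}$. To see this, fix $\omega$, and let $(\nu_i,\beta_i,\gamma_i)$, $i=0,1,2$, produce these three values respectively. At $(\nu_0,\beta_1,\gamma_0)$ we have $y=0$, so $x=b=g'(0,\beta_1,\omega)=1$. Thus $f(\nu_0,\beta_1)=1$. Symmetrically $g(\nu_0,\gamma_2)=1$, and $(\nu_0,\beta_1,\gamma_2)$ produces $11$. Since $\overline S_H$ is closed, it also misses some members of $S_{H'}$.

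One might hope that a hypothesis is at least locally described by its independencies. This is false too. Let $G_2$ have the edges
$$a\leftrightarrow v\leftrightarrow b\leftrightarrow c,\qquad v\to w\to c.$$
By Corollary 1 in Appendix B, every positive model Markov equivalent to $G_2$ satisfies a Verma constraint: for each value of $w$, the distribution
$$\sum_v P(a,v,b)\,P(c\mid a,v,b,w)$$
makes $a$ independent of $(b,c)$. Now let $a,b,v,w$ be independent fair bits, and let $c$ be a noisy copy of $a\oplus b$. This distribution is Markov to $G_2$, violates the constraint, and can be arbitrarily close to uniform.

The second example raises a serious possibility. A hypothesis $H'\supsetneq H$ might violate the Verma constraints of $H$ almost everywhere. A stable learner could then prefer $H$ wherever the two overlap, even at distributions faithful to $H'$. Our first theorem rules this out.

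**Theorem 1 (local nesting).** *Every $P\in S_H$ has a neighborhood $O$ such that $O\cap\overline S_{H'}\subseteq S_H$ for every hypothesis $H'\supseteq H$.*

To state the main result, put
$$\mathrm{Min}_H=S_H\setminus\bigcup_{H'\supsetneq H}\overline S_{H'},\qquad \mathrm{Uniq}_H=\mathrm{Min}_H\setminus\bigcup_{H'\ne H}\mathrm{Min}_{H'}.$$
Thus $\mathrm{Uniq}_H$ consists of the distributions for which $H$ is the only hypothesis true in a positive minimal model.

**Theorem 2.** *In the learning problem consisting of all positive causal models:*

- *(a) Optimal learners exist.*
- *(b) Every optimal learner succeeds in every faithful model.*
- *(c) Some optimal learner succeeds in $s$ if and only if $s$ is minimal. In a non-minimal model, every stable learner fails.*
- *(d) If $H$ is true in $s$, then every optimal learner succeeds in $s$ if and only if $P_s$ is in the interior of $\mathrm{Uniq}_H$ relative to $S_H$.*

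## 5 Causal models with zero probabilities

Optimality compares a learner only with stable learners. In the positive problem this is unavoidable. Let $H$ be the hypothesis of $x\to a\leftrightarrow b\leftarrow y$, with values $\pm1$. Let $\chi(x,y)=(1+x+y-xy)/2$ and
$$P_t(x,y,a,b)=\tfrac1{16}\left(1+\tfrac1{10}ax+\tfrac1{10}by+t\,ab\,\chi(x,y)\right).$$
Direct calculation gives $I(P_{1/2})=I(P_{3/4})=H$.

In any model in which $H$ is true, $a$ and $b$ respond to their own inputs and to a common cause independent of $(x,y)$, as Wood and Spekkens (2015) observed. Hence the Bell inequality $\sum_{x,y}\chi(x,y)\,\mathbb E[ab\mid x,y]\le2$ holds, strictly so for positive models. Its left side at $P_t$ is $4t$. Fine's (1982) characterization of such models therefore gives $P_{1/2}\in\overline S_H\setminus S_H$.

Every positive model generating $P_{1/2}$ is thus non-minimal, and a stable learner fails in all of them. Its domain is not maximal. We can add one of these models by overriding the output whenever the empirical distribution of the $n$ observations is within $n^{-1/4}$ of $P_{1/2}$.

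Admitting zero probabilities makes all three properties attainable again.

**Theorem 3.** *In the learning problem consisting of all causal models:*

- *(a) For every minimal model $s$, some stable learner with a maximal domain succeeds in $s$ and in every faithful model.*
- *(b) No stable learner succeeds in a positive non-minimal model.*
- *(c) For every stable learner, there is a stable learner that succeeds in every faithful model and in every positive model in which the first succeeds.*

A learner as in (a) must use more than conditional independence. A stable learner whose limit depends only on $I(P)$ converges to $H$ at $P_{3/4}$, although $H$ is false in every model generating that distribution.

By (b), a faithful model could be traded only for a rival that is both unfaithful and non-positive. We have not determined whether a stable learner can make that trade.

## 6 Conclusion

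We have shown that the learning-theoretic case for Faithfulness survives latent confounding in positive discrete models. Markov equivalence classes are no longer nested, but they are nested near each positive model, and that is enough. Selection bias, continuous variables, and the question at the end of Section 5 remain for future work.

We end with an example showing why models were required to *generate* their distributions. Suppose $T_H$ instead contained every distribution Markov to $H$. Let $G$ consist of a complete DAG on $x,y,z$, a common child $w$ of these three, the edges $x\to a$, $y\to b$, $z\to c$, and a bi-directed triangle on $a,b,c$. Let $x,y,a,w$ be independent fair bits, and put $z=x\oplus y$, $b=a\oplus x$, $c=b\oplus y$. This distribution is Markov to $G$.

In any sufficiently close Markov distribution, the event $a\oplus b=x$ has probability above $2/3$ given any value of $(x,y)$. Since $\{a,b\}\perp z\mid\{x,y\}$, the same holds given any possible value of $(x,y,z)$. The argument also applies to $b\oplus c=y$ and $c\oplus a=z$. The three events must then intersect, which forces $z=x\oplus y$.

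Hence all these nearby distributions are also Markov to $G$ without $z\to w$. Two distinct hypotheses coincide on an open set, and no learner converges almost everywhere. With latent variables, the Markov condition alone does not even make Faithfulness typical.

# Appendices

Appendix A collects known facts. Appendix B deals with Verma constraints. Appendix C deals with inequality constraints and proves Theorem 1. Appendix D proves Theorems 2 and 3.

## A Ancestral Graphs, Nested Models and Chain Graphs

An *inducing path* is a path whose interior vertices are all colliders and ancestors of an endpoint. A *maximal ancestral graph* (MAG) is an SMCM in which no bi-directed edge joins a vertex to its ancestor, and the endpoints of every inducing path are adjacent.

To convert an SMCM $G$ into a MAG $M(G)$, join the endpoints of every inducing path. Orient the edge as $u\to v$ if $u$ is an ancestor of $v$, and as $u\leftrightarrow v$ if neither is an ancestor of the other (Richardson and Spirtes, 2002; for SMCMs, Zhalama et al., 2019, Appendix B).

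**Proposition 1** (Richardson and Spirtes, 2002; Richardson, 2003).

1. $M(G)$ is a MAG, and $I(M(G))=I(G)$.
2. Non-adjacent vertices $x,y$ of a MAG are m-separated by $\mathrm{an}(\{x,y\})\setminus\{x,y\}$.
3. If $v$ is barren in an ancestral set $S$ and has district $C$ in $G[S]$, then $(C\cup\mathrm{pa}(C))\setminus\{v\}$ m-separates $v$ from the rest of $S$.
4. A linear Gaussian system is Markov to a MAG if its coefficients are supported on the directed edges and its off-diagonal error covariances on the bi-directed edges.

A vertex $w$ is *fixable* in $G$ if its district contains no proper descendant of $w$. Let $G^w$ be $G$ without the edges that have an arrowhead at $w$. For strictly positive $P$, with $A$ the non-descendants of $w$, put
$$P^w(x)=\frac{P(x)}{|\mathcal X_w|\,P(x_w\mid x_A)}.$$
Fixed vertices are thus represented as independent roots, as in Evans (2023).

We call $P$ *nested Markov* to $G$ if $P^{w_1\cdots w_k}$ is Markov to $G^{w_1\cdots w_k}$ for every sequence of distinct, successively fixable vertices, including the empty sequence. The set $R=V\setminus\{w_1,\dots,w_k\}$ is called *reachable*, and we put $q_R=|\mathcal X_{V\setminus R}|\,P^{w_1\cdots w_k}$. A reachable set $C$ is *intrinsic* if $G[C]$ has exactly one district.

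**Proposition 2** (Tian and Pearl, 2002; Richardson et al., 2023). Let $P$ be nested Markov to $G$, and let $R$ be reachable.

1. $q_R$ does not depend on the order of fixing, and is a function of $x_{R\cup\mathrm{pa}(R)}$.
2. The districts $C$ of $G[R]$ are intrinsic, and $q_R=\prod_C q_C$.
3. If $v\in R$ has no child in $R$, then $R\setminus\{v\}$ is reachable and $q_{R\setminus\{v\}}=\sum_{x_v}q_R$.

Moreover, every positive model with SMCM $G$ generates a nested Markov distribution, for which $q_R=\mathbb E_\lambda\prod_{v\in R}p_v$.

A *chain graph* $\Gamma$ has directed and undirected edges and no semi-directed cycle. Its *chain components* are the components of its undirected edges. An *anterior path* uses only undirected edges and forward directed edges. Let $\mathrm{ant}(S)$ be the set of vertices with a possibly trivial anterior path to $S$.

The *moral graph* $\Gamma_S$ is obtained from $\Gamma[\mathrm{ant}(S)]$ by joining all parents of each chain component and dropping directions. It grows with $\mathrm{ant}(S)$. We write $X\perp Y\mid Z$ if $Z$ separates $X$ from $Y$ in $\Gamma_{X\cup Y\cup Z}$. For DAGs this is d-separation.

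**Proposition 3** (Frydenberg, 1990; Peña, 2011).

1. A strictly positive discrete distribution is Markov to $\Gamma$ if and only if it is a product of kernels $p(x_\tau\mid x_{\text{parents of }\tau})$ over the chain components $\tau$, each factorizing over the graph on $\tau$ and its parents in which the parents are made complete. Its margin on $\mathrm{ant}(S)$ then factorizes over $\Gamma_S$.
2. Some nonsingular Gaussian distribution has exactly the separations of $\Gamma$ as its independencies. In particular, separation satisfies the graphoid axioms, including intersection.

Finally, let $F_H=\{P\in\overline S_H: I(P)=H\}$.

**Proposition 4.** $\overline S_H$ is compact, $F_H$ is open in it, and $F_H\cap S_H$ is dense in it.

*Proof.* Merge latent variables with the same children, so that finitely many DAGs remain. Since $P_s$ is linear in the distribution of each latent variable, Carathéodory's theorem bounds the latent ranges that are needed (Rosset et al., 2018). This gives compactness. Each of the finitely many independence statements is a closed condition, which gives openness. For density, give each latent variable at least two values. Almost all parameter values are then positive and faithful to the DAG (Meek, 1995). ∎

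## B Independencies and Verma Constraints

Let $\Gamma$ be a chain graph whose vertices include $V$. It *respects* a MAG $M$ if every m-separation of $M$ is a separation of $\Gamma$. It *generates* $P$ if $P$ is the margin of a strictly positive discrete distribution Markov to $\Gamma$.

Fixing a vertex according to $M$ need not be an intervention in $\Gamma$, because the two graphs may disagree about causal directions. The next lemma shows that the result still has a suitable graphical representation.

**Lemma 1.** *Let $w$ be fixable in a MAG $M$, and let $\Gamma$ respect $M$ and generate $P$. Then $M^w$ is a MAG, and some chain graph $\Gamma'$ respects $M^w$ and generates $P^w$.*

*Proof.* Ancestors, descendants and districts refer to $M$ unless stated otherwise. Let $A$ be the non-descendants of $w$, let $B$ be its proper descendants, and put $A^+=A\cup\{w\}$.

An inducing path in $M^w$ is inducing in $M$, so its endpoints are adjacent in $M$. If their edge was deleted, they are $w$ and some $x\in A$. But the path then starts $w\to c$ with $c$ an ancestor of $x$ or $w$, which is impossible. So $M^w$ is a MAG.

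**Step 1: the construction.** Let $N=\mathrm{ant}(A^+)$, and let $K$ be the component of $w$ in $\Gamma_{A^+}$ after $A$ is removed. Let $K_1,\dots,K_r$ be the components of $K\setminus\{w\}$ in that graph, and let $\partial_i$ be the set of neighbors of $K_i$ in $\Gamma_{A^+}$ outside $K_i$. Then $w\in\partial_i\subseteq A^+$. We will use the following fact.

$(\ast)$ Every edge of $\Gamma_{A^+}$ with an endpoint in $K_i$ is an edge of $\Gamma_{\partial_i}$.

Indeed, an anterior path from $K_i$ to $A^+$ leaves $K_i$ at a vertex of $\partial_i$, so $K_i\subseteq\mathrm{ant}(\partial_i)$. This covers the original edges. If $k\in K_i$ is a parent of a chain component in $N$, then its child there lies in $K_i\cup\partial_i$. That component is therefore in $\mathrm{ant}(\partial_i)$, which covers the added edges.

The graph $\Gamma'$ has the vertices of $\Gamma$ and a latent copy $K^\circ$ of $K$. Its edges are as follows.

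- On $(N\setminus K)\cup K^\circ$ it is a copy of $\Gamma[N]$. We call this the *base*.
- The vertex $w$ is a root.
- Each $K_i$ is a chain component with the undirected edges of $\Gamma_{A^+}[K_i]$. The edges of $\Gamma_{A^+}$ between $\partial_i$ and $K_i$ are directed into $K_i$.
- Vertices outside $N$ keep their edges from $\Gamma$.

Let $p$ be the distribution Markov to $\Gamma$ whose margin is $P$. Draw the base from the margin of $p$ on $N$, and draw $w$ uniformly and independently. Then draw each $K_i$ from $p(x_{K_i}\mid x_{\partial_i})$, and draw the vertices outside $N$ from their original kernels. By Proposition 3, the resulting law is strictly positive and Markov to $\Gamma'$.

Under $p$, the set $N\setminus(K\cup A)$ is independent of $w$ given $A$. Hence the new law of the original vertices given $A^+$ is the same as under $p$. Its margin on $V$ is therefore $P(x_A)\,|\mathcal X_w|^{-1}P(x_B\mid x_{A^+})=P^w(x)$.

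**Step 2: two properties of $\Gamma$.** Let $W$ be an ancestral set that meets $B$, and put $Z=W\cap A$ and $Y=W\cap B$. Let $U$ consist of the vertices of $N$ that have a possibly trivial anterior path to $Y$ whose other vertices lie outside $N$. Put $U_0=U\setminus K$, and call $K_i$ *active* if it meets $U$.

**Claim.** (α) If $K_i$ is active, then $\partial_i\subseteq Z\cup\{w\}$. (β) In $\Gamma$, $\;w\perp U_0\setminus Z\mid Z$.

List $A\setminus Z$ in topological order as $s_1,\dots,s_m$, and put $Z_j=Z\cup\{s_1,\dots,s_j\}$. Both $Z_j\cup\{w\}$ and $Z_j\cup\{w\}\cup Y$ are ancestral, and $s_j$ is barren in each. We first show that, for every $j$, one of the following holds in $\Gamma$:

- (i) $s_j\perp w\mid Z_{j-1}$.
- (ii) $s_j\notin U$, and $s_j\perp U\setminus(Z_{j-1}\cup\{w\})\mid Z_{j-1}\cup\{w\}$.

If $s_j$ is not in the district of $w$, then (i) follows from Proposition 1(3), since both vertices are barren in $Z_j\cup\{w\}$.

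Otherwise, fixability implies that the district of $s_j$ avoids $B$, and hence so do its parents. Proposition 1(3) gives $s_j\perp Y\mid Z_{j-1}\cup\{w\}$. Now $U\subseteq\mathrm{ant}(Y)$, and every member of $U$ has a path to $Y$ whose later vertices avoid $A^+$. Any failure of (ii) would thus connect $s_j$ to $Y$. So (ii) holds.

For (α), suppose that $K_i$ is active and $\partial_i$ contains some $s_j$. Take the largest such $j$, so that $\partial_i\subseteq Z_j\cup\{w\}$. By $(\ast)$, the graph $\Gamma_{Z_j\cup\{w\}}$ joins $s_j$ through $K_i$ both to $w$ and to a vertex of $U\cap K_i$. Then (i) and (ii) both fail, a contradiction.

For (β), we prove $w\perp U_0\setminus Z_j\mid Z_j$ by downward induction on $j$. For $j=m$, it follows from the definition of $K$. Assume it for $j$, and put $U'=U_0\setminus Z_j$. Under (i), contraction gives $w\perp U'\cup\{s_j\}\mid Z_{j-1}$. Under (ii), intersection gives $U'\perp\{w,s_j\}\mid Z_{j-1}$, and $U'=U_0\setminus Z_{j-1}$. Either way the statement holds for $j-1$. This proves the Claim.

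**Step 3: pairwise separations in $\Gamma'$.** Let $x,y$ be non-adjacent in $M^w$, and let $W=\mathrm{an}(\{x,y\})$, with ancestors still taken in $M$. We show that
$$x\perp y\mid W\setminus\{x,y\}\quad\text{in }\Gamma'.\tag{1}$$

If $x,y\in A$, then $\Gamma'_W$ is a copy of $\Gamma_W$, and (1) follows from Proposition 1(2). If one vertex is $w$ and the other is in $A$, then $w$ is isolated in $\Gamma'_W$.

In the remaining case, say $y\in B$. Then $x$ and $y$ are non-adjacent in $M$, and Step 2 applies to $W$. By (α), the edges of $\Gamma'_W$ are of three types:

1. edges of the copy of $\Gamma_{Z\cup U_0}$ in the base;
2. for active $K_i$, edges of $\Gamma_{A^+}$ with an endpoint in $K_i$, and edges within $\partial_i$;
3. edges arising from chain components outside $N$, whose endpoints in $N$ belong to $U$.

Suppose $\Gamma'_W$ has a path from $y$ to $x$ with interior outside $W$. It uses no edge within an active $\partial_i$, since $\partial_i\subseteq W$ and $y\notin\partial_i$. Replace every vertex of $K^\circ$ on the path by its original. The result is a walk in $\Gamma_W$. For types 1 and 3 this follows from the definition of $U$, and for type 2 it follows from $(\ast)$ and (α).

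We check that the replacement puts no vertex of $W$ in the interior. Copies occur only on maximal runs of type 1 edges. Each run starts at $y$ or at an interior endpoint of a type 3 edge, and hence starts in $U_0\setminus Z$. It avoids $Z$, except possibly at its last vertex. By (β), it never reaches the copy of $w$. By (α), it therefore never enters the copy of an active $K_i$. But every vertex of $W\cap K$ is $w$ or lies in an active $K_i$.

So the walk connects $x$ and $y$ in $\Gamma$ given $W\setminus\{x,y\}$. This contradicts Proposition 1(2), and (1) follows.

**Step 4: all separations.** We need a variant of the pairwise Markov theorem of Sadeghi and Lauritzen (2014), because (1) uses ancestors in $M$ rather than in $M^w$.

Take a centered Gaussian vector $\xi$ whose independencies are exactly the separations of $\Gamma'$. For $v\in V$, regress $\xi_v$ on the proper ancestors of $v$ in $M$, and call the residual $\varepsilon_v$. By (1), only parents in $M^w$ have nonzero coefficients. Let $\Omega$ be the covariance matrix of the residuals.

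We show that $\Omega_{xy}=0$ for distinct $x,y$ unless $x\leftrightarrow y$ is in $M^w$. If one is an ancestor of the other, this holds by construction. Otherwise, use induction on the size of $W=\mathrm{an}(\{x,y\})$. Every other pair in $W$ has a smaller set of ancestors. Also, $x$ and $y$ lie in different districts of $M^w[W]$, because $M$ is maximal and $w$ has no bi-directed edge in $M^w$.

The set $R=W\setminus\{x,y\}$ is ancestral, so $\xi_R$ and $\varepsilon_R$ determine each other. Thus (1) gives
$$\Omega_{xy}=\Omega_{xR}\,\Omega_{RR}^{-1}\,\Omega_{Ry}.$$
By induction, $\Omega_{RR}$ is block diagonal over the districts of $M^w[W]$, and the two vectors are supported on different blocks. So $\Omega_{xy}=0$.

By Proposition 1(4), $\xi_V$ is Markov to $M^w$. Hence $\Gamma'$ respects $M^w$. ∎

**Corollary 1.** *If $M$ is a MAG and $s$ is a positive model with $I(M)\subseteq I(G_s)$, then $P_s$ is nested Markov to $M$.*

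*Proof.* The DAG of $s$ is a chain graph that respects $M$ and generates $P_s$. Apply Lemma 1 along any fixing sequence. ∎

## C Local Nesting

Evans (2018) perturbed the uniform distribution to show that a latent variable model has the same dimension as its nested Markov model. The next lemma carries that idea to every positive model. Its coordinates are a version of those of Evans and Richardson (2019).

**Lemma 2.** *Let $s$ be a positive model with SMCM $G$. Every distribution $Q$ that is nested Markov to $G$ and sufficiently close to $P_s$ is generated by a positive model with SMCM $G$.*

*Proof.* Name one value of each variable $0$. The *head* of an intrinsic set $C$ consists of its vertices with no child in $C$. An *index* is a pair $\alpha=(C,a)$, where $C$ is intrinsic and $a$ is an assignment to $C\cup\mathrm{pa}(C)$ with no zero on the head. We write $C_\alpha$ for its first entry.

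The numbers $q_C(a)$, over all indices, determine a nested Markov distribution. We recover each $q_R$ by induction on $|R|$, starting from $q_\emptyset=1$. If $R$ has several districts, use Proposition 2(2). If $R$ is intrinsic, Proposition 2(3) gives the entries with zeros on the head by successive subtraction. Finally, $q_V$ is the distribution itself.

For an index $\alpha=(C,a)$ and $v\in C$, choose a value $b_v\ne a_v$, with $b_v=0$ on the head. Define
$$h_{\alpha,v}(x)=\big(\mathbf 1[x_v=a_v]-\mathbf 1[x_v=b_v]\big)\,\mathbf 1[x_{\mathrm{pa}(v)}=a_{\mathrm{pa}(v)}],\qquad \phi_\alpha=\prod_{v\in C}h_{\alpha,v}.$$
Each $h_{\alpha,v}$ sums to zero over $x_v$. Every vertex of $C$ outside the head is in $\mathrm{pa}(C)$, so
$$\phi_{(C,a)}(a')=\mathbf 1[a'=a]\quad\text{for every index }(C,a').\tag{2}$$

For each $\alpha$, choose a spanning tree of bi-directed edges on $C_\alpha$. For each tree edge, add a new latent fair sign whose children are the two endpoints. This leaves the SMCM unchanged. Let $\sigma_{\alpha,v}$ be the product of the signs of that tree at $v$, the empty product being $1$. For $C'\subseteq C_\alpha$, connectedness of the tree gives
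$$\mathbb E\prod_{v\in C'}\sigma_{\alpha,v}=\begin{cases}1&\text{if }C'=\emptyset\text{ or }C'=C_\alpha,\\0&\text{otherwise.}\end{cases}\tag{3}$$

Given real numbers $t_\alpha$, choose $c_{\alpha,v}=\pm|t_\alpha|^{1/|C_\alpha|}$ with product $t_\alpha$ over $v\in C_\alpha$. Replace each $p_v$ by
$$p_v^t=p_v+\sum_{\alpha:\,v\in C_\alpha}c_{\alpha,v}\,\sigma_{\alpha,v}\,h_{\alpha,v}.$$
For small $t$, these are strictly positive kernels.

Expand $q_C^t=\mathbb E\prod_{v\in C}p_v^t$. By (3), a term survives only if each index it uses is used at all of its vertices. Thus
$$q^t_C=\sum_{\mathcal F}\Big(\prod_{\alpha\in\mathcal F}t_\alpha\phi_\alpha\Big)\;\mathbb E_\lambda\prod_{v\in C\setminus\bigcup_{\alpha\in\mathcal F}C_\alpha}p_v,$$
where $\mathcal F$ ranges over families of indices with pairwise disjoint sets $C_\alpha\subseteq C$. By (2),
$$q_C^t(a)=t_{(C,a)}+\text{a polynomial in the }t_\beta\text{ with }C_\beta\subsetneq C.$$

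We can therefore match all coordinates of $Q$ by solving for the $t_\alpha$ in order of increasing $|C_\alpha|$. The solution is continuous in $Q$ and is zero at $Q=P_s$. For $Q$ close to $P_s$, it defines a positive model. That model's distribution is nested Markov and has the coordinates of $Q$, so it equals $Q$. ∎

**Lemma 3.** *Let $M=M(G)$, and let $G^*$ contain the edges of both $G$ and $M$. Then $I(G^*)=I(G)$, and every distribution nested Markov to $M$ is nested Markov to $G^*$.*

*Proof.* The graphs $G$ and $G^*$ have the same ancestor relation. Consider an inducing path between $x$ and $y$ in $G^*$. Replace each edge not in $G$ by an inducing path in $G$ between the same endpoints. Arrowheads at those endpoints are preserved, because an inducing path that starts with a tail at $u$ makes $u$ an ancestor of its other endpoint.

We obtain a walk in $G$ whose interior vertices are colliders and ancestors of $x$ or $y$. Removing loops leaves an inducing path. Hence $M(G^*)=M$, and Proposition 1(1) gives the first assertion.

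Every directed edge of $G$ is in $M$. So $G^*$ differs from $M$ only by additional bi-directed edges, and this remains true after fixing. Every fixing sequence for $G^*$ is therefore one for $M$, and it produces the same distribution. A distribution Markov to a graph is Markov to its supergraphs, which gives the second assertion. ∎

**Proof of Theorem 1.** Let $P$ be generated by a positive model with SMCM $G$, where $I(G)=H$. By adding parents that the kernels ignore, regard it as a positive model with SMCM $G^*$. Let $O$ be an open neighborhood given by Lemma 2, small enough to contain only strictly positive distributions.

Let $H'\supseteq H$. By Corollary 1 and Lemma 3, every member of $S_{H'}$ is nested Markov to $G^*$. By continuity, so is every member of $O\cap\overline S_{H'}$. Lemma 2 generates each of these by a positive model with SMCM $G^*$, and $I(G^*)=H$. ∎

## D Domains of Convergence

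Taking $H'=H$ in Theorem 1 shows that $S_H$ is open in $\overline S_H$. So in both learning problems, $T_H$ is open and dense in the compact set $\overline S_H$. The use of open dense domains below follows Lin and Zhang (2020).

**Lemma 4.** *In either problem, a family $D_H\subseteq T_H$ is the domain of a stable learner if and only if its members are pairwise disjoint and each $D_H$ is open and dense in $\overline S_H$.*

*Proof.* Necessity follows from the definitions. For sufficiency, use Euclidean distance, with infinite distance to the empty set. Put
$$C_{H,k}=\{P\in\overline S_H:\operatorname{dist}(P,\overline S_H\setminus D_H)\ge1/k\}.$$
For each $k$, these sets are compact and pairwise disjoint. Let $\delta_k>0$ be the minimum of $1/k$ and their pairwise distances. For large $n$, let $k(n)$ be the largest $k$ with $\delta_k\ge3n^{-1/4}$. Then $k(n)\to\infty$.

Output $H$ if the empirical distribution is within $n^{-1/4}$ of $C_{H,k(n)}$. Otherwise output one of two fixed distinct hypotheses, according to the parity of $n$.

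By Chebyshev's inequality, the empirical distribution is within $n^{-1/4}$ of the truth with probability at least $1-n^{-1/2}$. So convergence is uniform on each $C_{H,k}$, and these sets contain a relative neighborhood of every point of $D_H$. At a point of $T_H\setminus D_H$, the probability of outputting $H$ tends to zero along at least one parity class. The domain is therefore exactly the given family. ∎

**Lemma 5.** *In either problem, a stable learner has $D_H\cap S_H\subseteq\mathrm{Min}_H$.*

*Proof.* Suppose $P\in D_H\cap S_H\cap\overline S_{H'}$ with $H'\supsetneq H$. By Theorem 1 and the openness of $D_H$, some open neighborhood $O$ of $P$ satisfies $O\cap\overline S_{H'}\subseteq D_H$. This nonempty open subset of $\overline S_{H'}$ meets the dense set $D_{H'}$, contradicting disjointness. ∎

We will repeatedly use one observation: if $P\in F_H\cap\overline S_{H'}$, then $H'\subseteq H$. Consequently $F_H$ is disjoint from $\mathrm{Min}_{H'}$ for $H'\ne H$, and $F_H\cap S_H\subseteq\mathrm{Uniq}_H$.

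**Proof of Theorem 2.** The families in Lemma 4 are closed under unions of chains. By Zorn's lemma, each extends to the domain of an optimal learner.

Fix $H$. The set $\mathrm{Min}_H$ is open and dense in $\overline S_H$. Together with the sets $F_{H'}\cap S_{H'}$ for $H'\ne H$, it forms a family as in Lemma 4. Hence some optimal learner has $D_H\supseteq\mathrm{Min}_H$. With Lemma 5, this proves (a) and (c).

By Lemma 5, the interior of $\mathrm{Uniq}_H$ can be added to the set $D_H$ of any stable learner without violating disjointness. So every optimal learner already succeeds there. That interior contains the open set $F_H\cap S_H$, which proves (b) and one direction of (d).

Conversely, suppose $P\in D_H$ for every optimal learner. For each $H'\ne H$, take an optimal learner with $D_{H'}=\mathrm{Min}_{H'}$. Its set $D_H$ is a neighborhood of $P$ that lies in $\mathrm{Min}_H$ and avoids $\mathrm{Min}_{H'}$. The intersection of these finitely many neighborhoods lies in $\mathrm{Uniq}_H$. ∎

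**Proof of Theorem 3.** For (a), list the hypotheses so that each comes after all its proper supersets, and so that only proper supersets precede $I(G_s)$. Let $D_H$ be $\overline S_H$ minus the sets $\overline S_{H'}$ of all earlier hypotheses.

Each $D_H$ is open in $\overline S_H$ and contains $F_H$, so Lemma 4 gives a stable learner that succeeds in every faithful model. It succeeds in $s$ because $s$ is minimal. The sets $D_H$ partition the set of all distributions, so no learner has a larger domain.

Part (b) is Lemma 5. For (c), the sets $(D_H\cap S_H)\cup F_H$ are open and dense in $\overline S_H$. They are pairwise disjoint by Lemma 5 and the observation following it, so Lemma 4 applies. ∎
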